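\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\G}{\mathcal{G}}

\title{Stability of Group Basis Pursuit:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group Basis Pursuit (GBP) computes a sparse code using a weighted $\ell_1$, $\ell_2$ or elastic penalty on each group of coefficients. Szeghy et al.\ (2022) stated a theorem on its support, uniqueness and $\ell_\infty$ error under adversarial noise. That theorem is false as printed: (i) all four of its conclusions can fail when an $\ell_2$ group does not meet the true support, and (ii) its strict error bound can be attained in a boundary case. We identify the missing condition on the weights, show that it is necessary, and give a short proof of the corrected theorem with the original constants. The condition is automatic for $\ell_1$ and elastic penalties. The proof rests on one identity and one scalar inequality. It needs no exact recovery coefficient, matrix inverse, projection or subgradient calculus, and no rank assumption.
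\end{abstract}

\section{Introduction}

Sparse coding is attractive as a defense against adversarial attacks because its worst-case response to a perturbation can be bounded \cite{romano}. For Basis Pursuit (BP), the standard bound is due to Tropp \cite{tropp}, who built on Fuchs \cite{fuchs}. Papyan et al.\ \cite[Theorem~6]{papyan} derived from it a version in which sparsity and noise are measured locally. Szeghy et al.\ \cite[Sect.~2.2]{szeghy} stated an extension to groups with individual norms and weights. This is the main theorem of their paper and the subject of the present one.

The argument in \cite{szeghy} is long. It rebuilds Tropp's theory of the exact recovery coefficient for the new penalties. It then bounds this coefficient, the projected noise and the inverse Gram matrix separately, and combines the three bounds. We know of no other proof, and the proof of the $\ell_1$ case in \cite{papyan} follows the same route.

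One step of that route needs care. Tropp's main lemma was first proved by varying one coordinate at a time, which does not in general certify a minimum of a nonsmooth function. Tropp closed this gap for the $\ell_1$ norm in a corrigendum \cite{corrigendum}. The Correlation Condition lemma of \cite{szeghy} uses the original step for $\ell_2$ groups, where it cannot be repaired. We therefore do not prove the printed statement verbatim. We prove it with the corrections that counterexamples force.

Our tools have precedents. Minimizing on the true support and then checking the other coordinates is the method of \cite{fuchs,tropp}, also known as the primal-dual witness \cite{wainwright}. The closest estimates to ours come from the analysis of iterative thresholding by Maleki \cite{maleki} and especially Jiao et al.\ \cite{jiao}, who bound the iterates coordinatewise, on and off the support, without inverting a matrix. Shifting the diagonal of the Gram matrix by the coherence is a familiar device (see, e.g., \cite{det}), as is looking at the largest coordinate of a diagonally dominant system \cite{varah}. We apply these ideas directly to the restricted minimizer and add an analysis of the case of equality.

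This paper contributes:
\begin{itemize}
\item a short self-contained proof of the stability theorem, in which one estimate gives both the support and the error bound,
\item counterexamples to each conclusion of the printed statement, and
\item the exact condition on the weights under which its support guarantee is valid.
\end{itemize}

Section~\ref{s:theo} states the results and Sect.~\ref{s:ex} gives the counterexamples. Section~\ref{s:disc} compares the proofs, and Sect.~\ref{s:conc} summarizes. The proofs are in Appendix~\ref{AppA}.

\section{Theory}\label{s:theo}

We first recall the setting of \cite{szeghy} and then state the theorem.

\subsection{Background and Notation}

The \emph{dictionary} $\bm D\in\mathbb R^{N\times M}$ has columns, or \emph{atoms}, $\bm d_1,\dots,\bm d_M$ of unit $\ell_2$ norm. Its \emph{mutual coherence} is\footnote{The absolute value is omitted in the definition in \cite{szeghy}, but it is used in the proofs there.}
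\[
\mu=\max_{i\ne j}|\ip{\bm d_i}{\bm d_j}|.
\]
For a vector $\bm Z$ and an index set $T$, let $\bm Z_T$ agree with $\bm Z$ on $T$ and vanish elsewhere. Put $\Lambda_j=\{i\mid\ip{\bm d_i}{\bm d_j}\ne0\}$, so that $j\in\Lambda_j$. The \emph{stripe norm} of $\bm Z\in\mathbb R^M$ and the \emph{local amplitude} of $\bm E\in\mathbb R^N$ are
\[
\norm{\bm Z}_{0,st}=\max_j|\Lambda_j\cap\supp\bm Z|,
\qquad
\norm{\bm E}_L=\max_j\norm{\bm E_{\supp\bm d_j}}_2 .
\]

Let $\G_1,\dots,\G_k$ partition $\{1,\dots,M\}$. Group $\G_g$ carries a weight $\gamma_g>0$ and a norm $l_g$. This norm is $\ell_1$, $\ell_2$, or an \emph{elastic norm} $\beta_g\norm{\cdot}_1+(1-\beta_g)\norm{\cdot}_2$ with $0<\beta_g\le1$. The extreme weights are $\gmin$ and $\gmax$, and $\lambda_0$ is the minimum of $1$ and the parameters $\beta_g$ that occur.

\begin{definition}
Group Basis Pursuit for a signal $\bm Y$ is the minimization over $\mathbb R^M$ of
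\begin{equation}
L(\bm Z)=\tfrac12\norm{\bm Y-\bm D\bm Z}_2^2+R(\bm Z),
\qquad R(\bm Z)=\sum_{g=1}^k\gamma_g\,l_g(\bm Z_{\G_g}).
\tag{GBP}\label{GBP}
\end{equation}
\end{definition}

Given the true code $\bm\Gamma$, call a group \emph{active} if it meets $\supp\bm\Gamma$ and \emph{inactive} otherwise. Let $S$ be the union of $\supp\bm\Gamma$ and the active $\ell_2$ groups. The indicator vector of $S$ is the group characteristic vector $\bm\chi_{\bm\Gamma,\G}$ of \cite{szeghy}. We write
\[
s=\norm{\bm\chi_{\bm\Gamma,\G}}_{0,st}=\max_j|S\cap\Lambda_j|.
\]

\subsection{Theoretical Results}

\begin{theorem}\label{T}
Let $\bm Y=\bm D\bm\Gamma+\bm E$, $0<c<1$, $0<\lambda\le\lambda_0$ and $\theta=\lambda\gmin/\gmax$. Suppose that
\begin{enumerate}
\item[a)] $s\le c\,\frac{\theta}{1+\theta}\bigl(1+\frac1\mu\bigr)$, where $1/0=\infty$,
\item[b)] $\frac{1}{\lambda(1-c)}\norm{\bm E}_L\le\gmin$,
\item[c)] $\gamma_g\ge\lambda\gmin\sqrt{|\G_g|}$ for every inactive $\ell_2$ group $\G_g$.
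\end{enumerate}
Then
\begin{enumerate}
\item[1)] every minimizer of \eqref{GBP} is supported in $S$,
\item[2)] there is exactly one minimizer, $\bm\Gamma_{GBP}$.
\end{enumerate}
If b) is an equality and $B=\frac{1+\theta}{(1+\mu)\theta(1-c)}\norm{\bm E}_L$, then also
\begin{enumerate}
\item[3)] $\norm{\bm\Gamma_{GBP}-\bm\Gamma}_\infty\le B$, and the inequality is strict unless $s=1$ and a) is an equality,
\item[4)] $\{i\mid|\Gamma_i|>B\}\subseteq\supp\bm\Gamma_{GBP}$.
\end{enumerate}
\end{theorem}

The statement in \cite{szeghy} takes $\lambda=\lambda_0$ and has the same a), b) and $B$. It differs in three ways. It assumes that the atoms indexed by $S$ are independent, which in fact follows from a). It claims strictness in 3) without exception. And it omits c). Its weaker, coherence-free bound $(1+\mu)B$ is always strict under our hypotheses, since $\mu>0$ in the exceptional case.

Condition c) puts no restriction on $\ell_1$ groups, elastic groups, active $\ell_2$ groups or singletons. It holds for weights $\gamma_g\ge\gmin\sqrt{|\G_g|}$, in line with the square-root scaling of Yuan and Lin \cite{yuan}. For arbitrary weights, it holds with
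\[
\lambda=\min\{\lambda_0,\,n^{-1/2}\},
\]
where $n\geq1$ bounds the sizes of the inactive $\ell_2$ groups. Thus Theorem~\ref{T} applies to every regularizer considered in \cite{szeghy}.

No weaker condition on the regularizer and the true code can replace c):

\begin{proposition}\label{P}
Fix the groups, norms and weights, the code $\bm\Gamma$ and $\lambda\in(0,\lambda_0]$. If c) fails, then there are $c\in(0,1)$, a dictionary with independent atoms and a perturbation $\bm E$ such that a) and b) hold, but no minimizer of \eqref{GBP} is supported in $S$.
\end{proposition}

\section{Counterexample Studies}\label{s:ex}

Each example below satisfies all hypotheses of the statement in \cite{szeghy}, with equality in b). In each, $\lambda=\theta=1$, $S=\{1\}$ and $s=1$. We use the standard fact that $\bm Z$ minimizes $L$ if $\bm p=\bm D^T(\bm Y-\bm D\bm Z)$ is a subgradient of $R$ at $\bm Z$.

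\subsection{Support and Error Bound}\label{ss:ex1}

In $\mathbb R^{18}$, with standard basis $\bm e_0,\dots,\bm e_{17}$, take $\bm d_j=(\bm e_0+\bm e_j)/\sqrt2$ for $1\le j\le17$. These atoms are independent, so the minimizer is unique, and $\mu=1/2$. Use the $\ell_2$ groups $\G_1=\{1\}$ and $\G_2=\{2,\dots,17\}$, both of weight $1$, and let
\[
\bm\Gamma=\bigl(\tfrac{27}{20},0,\dots,0\bigr),\qquad
\bm E=\frac{\bm e_0-\bm e_1-\dots-\bm e_{17}}{4\sqrt2},\qquad c=\tfrac34 .
\]
Then $\norm{\bm E}_L=1/4$, condition a) reads $1\le9/8$, and $B=4/3$.

Let $\bm Z=(0,\frac1{20},\dots,\frac1{20})$. Since $\bm D^T\bm E=\bm0$,
\[
p_1=\tfrac{27}{20}-\tfrac{16}{40}=\tfrac{19}{20},\qquad
p_j=\tfrac{27}{40}-\tfrac1{20}-\tfrac{15}{40}=\tfrac14=\frac{Z_j}{\norm{\bm Z_{\G_2}}_2}\quad(j\in\G_2).
\]
As $|p_1|\le1$, the vector $\bm Z$ is the minimizer. Its support is the complement of $S$, and its error is $27/20>B$. So 1), 3) and 4) all fail. The minimizer is the same for $\bm E=\bm0$, so a different measure of the noise would not restore 1).

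The example also locates the faulty step. At $(\frac7{20},0,\dots,0)$ we have $p_1=1$ and $p_j=1/2$ on $\G_2$, so changing any single coordinate increases $L$. Raising all coordinates of $\G_2$ together, however, changes $L$ at the rate $\sqrt{16}-16/2<0$.

\subsection{Uniqueness}

Let $\bm Q$ be the orthogonal $100\times100$ matrix with diagonal blocks $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, let $\bm1\in\mathbb R^{100}$ be the all-ones vector, and put
\[
\bm D=\begin{pmatrix}1&\bm0&\bm0\\ \bm0&\bm I&\bm Q\end{pmatrix},\qquad
\bm\Gamma=(1,0,\dots,0),\qquad
\bm E=\begin{pmatrix}0\\ \bm1\end{pmatrix},\qquad c=\tfrac56 .
\]
The three column blocks are $\ell_2$ groups of weight $\gamma=6\sqrt2<10$. Here $\mu=1/\sqrt2$ and $\norm{\bm E}_L=\sqrt2$, and a) reads $1\le\frac5{12}(1+\sqrt2)$, which is true.

The first coefficient decouples. Let $\bm u,\bm v$ be the other two blocks and $\bm w=\bm u+\bm Q\bm v$. Their contribution to $L$ is
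\[
\tfrac12\norm{\bm1-\bm w}_2^2+\gamma(\norm{\bm u}_2+\norm{\bm v}_2)
\ge\tfrac12\norm{\bm1-\bm w}_2^2+\gamma\norm{\bm w}_2 .
\]
The right side is smallest at $\bm w^*=(1-\gamma/10)\bm1\ne\bm0$. The left side attains this value at $\bm u=t\bm w^*$, $\bm v=(1-t)\bm Q^T\bm w^*$ for every $t\in[0,1]$. So 2) fails.

\subsection{Strictness}\label{ss:ex3}

Take two unit atoms with $\ip{\bm d_1}{\bm d_2}=1/2$, and let $R=3\norm{\cdot}_1$, $\bm\Gamma=(5,0)$, $\bm E=-\bm d_1$ and $c=2/3$. Then $\norm{\bm E}_L=1$, a) is an equality, and $B=4$. At $\bm Z=(1,0)$ we have $\bm p=(3,3/2)$, so $\bm Z$ is the minimizer. Its error is exactly $B$. The exception in 3) is therefore needed even for BP.

\section{Discussion}\label{s:disc}

The proofs in \cite{papyan,szeghy} compare the minimizer with the least squares fit on $S$, and then compare that fit with $\bm\Gamma$. We skip the intermediate fit, which removes most of the work:
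\begin{enumerate}
\item The noise is never projected, so no lemma on projected noise is needed.
\item One vector, $\bm q$ in Eq.~\eqref{q}, controls the error on $S$ and equals the residual correlation off $S$. A bound on it replaces the exact recovery coefficients, the extension of Tropp's theorem and the estimates of the inverse Gram matrix.
\item The penalty enters only through convexity, the triangle inequality and Eq.~\eqref{split}. No subdifferential has to be computed.
\end{enumerate}

The constants also acquire a simple meaning. The coefficients outside $S$ stay at zero if their residual correlations are below $\lambda\gmin$. Condition a) allots the fraction $c$ of this threshold to interference from $S$, and b) allots the remainder to the noise.

The layered theorem of \cite{szeghy} and its consequences for classifiers are derived from the single-layer statement. That derivation needs c) in every layer. We do not treat those results here.

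\section{Conclusions}\label{s:conc}

The stability of GBP follows from one $\ell_\infty$ estimate for the minimizer restricted to $S$. The constants of \cite{szeghy} are valid when the inactive $\ell_2$ groups satisfy c), and the support guarantee fails for some dictionary and perturbation whenever they do not. Better guarantees for large $\ell_2$ groups may come from finer information about the dictionary and the noise than coherence and local amplitude provide.

\appendix
\section{Proofs of the Results}\label{AppA}

\subsection{Notations}

Put
\[
\varepsilon=\norm{\bm E}_L,\qquad b=\lambda\gmin=\theta\gmax,\qquad \rho=\frac{\gmax+b}{1+\mu}.
\]
Conditions a) and b) become, respectively,
\begin{equation}
s\mu\rho\le cb,\qquad \varepsilon\le(1-c)b,\label{budget}
\end{equation}
and $\rho=B$ when b) is an equality.

Let $V$ be the space of vectors supported in $S$, and let $\bm A=(1+\mu)\bm I-\bm D^T\bm D$. All entries of $\bm A$, including the diagonal ones, have modulus at most $\mu$, and row $j$ vanishes outside $\Lambda_j$. This and the Cauchy--Schwarz inequality give
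\begin{equation}
\norm{\bm A\bm U}_\infty\le s\mu\norm{\bm U}_\infty\quad(\bm U\in V),
\qquad \norm{\bm D^T\bm E}_\infty\le\varepsilon .\label{rows}
\end{equation}

Since $L$ is continuous and coercive, it has a minimizer $\bm Z$ on $V$. Define the error $\bm h=\bm Z-\bm\Gamma\in V$ and the residual correlation $\bm p=\bm D^T(\bm Y-\bm D\bm Z)$. As $\bm Y-\bm D\bm Z=\bm E-\bm D\bm h$, we have
\begin{equation}
\bm q\overset{def}{=}\bm p+(1+\mu)\bm h=\bm D^T\bm E+\bm A\bm h.\label{q}
\end{equation}

\subsection{The restricted minimizer}

\begin{lemma}\label{L}
Under a) and b), $\norm{\bm h}_\infty\le\rho$, and $|p_j|<b$ for all $j\notin S$. The first inequality is strict unless $s=1$ and a) is an equality.
\end{lemma}

\begin{proof}
\emph{The estimate.} For $i\in S$ and real $t$, the triangle inequality for $R$ gives
\[
0\le L(\bm Z+t\bm e_i)-L(\bm Z)\le-tp_i+\tfrac12t^2+\gmax|t|,
\]
so $|p_i|\le\gmax$. Write $\norm{\bm h}_\infty=\tau\rho$. Since $\bm h$ vanishes off $S$, Eqs.~\eqref{budget}--\eqref{q} give
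\begin{equation}
\tau(\gmax+b)=(1+\mu)\norm{\bm h}_\infty\le\gmax+\norm{\bm q}_\infty\le\gmax+(1-c)b+\tau cb.\label{key}
\end{equation}
Comparing the two ends yields $\tau\le1$, and then $\norm{\bm q}_\infty\le b$.

Now $p_j=q_j$ off $S$, and by \eqref{key}, $\norm{\bm q}_\infty<b$ implies $\tau<1$. So it remains to show that $|q_j|=b$ forces $j\in S$, $s=1$ and equality in a).

\emph{The case of equality.} Write $\sigma_i=\sgn q_i$ and suppose $|q_j|=b$. Then
\[
b=\sigma_j\ip{\bm d_j}{\bm E}+\sum_{i\in S\cap\Lambda_j}\sigma_jA_{ji}h_i\le\varepsilon+s\mu\rho\le(1-c)b+cb,
\]
so every term attains its bound. Thus a) is an equality, $\varepsilon$, $s$ and $\mu$ are positive, and the sum has $s$ terms, each equal to $\mu\rho$. Equality in Cauchy--Schwarz gives
\begin{equation}
\varepsilon\sigma_j\bm d_j=\bm E_{\supp\bm d_j}.\label{cs}
\end{equation}
Let $i\in S\cap\Lambda_j$. Then $|h_i|=\rho$, that is, $|q_i-p_i|=b+\gmax$. This forces $|q_i|=b$ and $h_i=\sigma_i\rho$, so \eqref{cs} holds for $i$ too. The inner product of two restrictions of $\bm E$ is a sum of squares, hence $\sigma_i\sigma_j\ip{\bm d_i}{\bm d_j}\ge0$. If $i\ne j$, we obtain the contradiction
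\[
0<\mu\rho=\sigma_jA_{ji}h_i=-\rho\,\sigma_i\sigma_j\ip{\bm d_i}{\bm d_j}\le0 .
\]
Therefore $S\cap\Lambda_j=\{j\}$, so $j\in S$ and $s=1$.
\end{proof}

\subsection{The global minimizer}

\begin{proof}[Proof of Theorem~\ref{T}]
If $\bm U\in V$ and $\bm D\bm U=\bm0$, then $(1+\mu)\norm{\bm U}_\infty=\norm{\bm A\bm U}_\infty\le s\mu\norm{\bm U}_\infty$. Since $s\mu<1+\mu$ by a), $\bm U=\bm0$. So $L$ is strictly convex on $V$, and $\bm Z$ is its only minimizer there.

For $\bm U\in V$ and $\bm W$ supported off $S$, we have the following form of weak decomposability (cf.\ \cite{geer}):
\begin{equation}
R(\bm U+\bm W)\ge R(\bm U)+b\norm{\bm W}_1.\label{split}
\end{equation}
We check it group by group.
\begin{itemize}
\item On an $\ell_1$ or elastic group, the supports of $\bm U$ and $\bm W$ are disjoint. So the $\ell_1$ part grows by at least $\gamma_g\lambda\norm{\bm W_{\G_g}}_1\ge b\norm{\bm W_{\G_g}}_1$, and the $\ell_2$ part does not decrease.
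\item On an active $\ell_2$ group, $\bm W$ vanishes.
\item On an inactive $\ell_2$ group, $\bm U$ vanishes, and by c),
\[
\gamma_g\norm{\bm W_{\G_g}}_2\ge b\sqrt{|\G_g|}\norm{\bm W_{\G_g}}_2\ge b\norm{\bm W_{\G_g}}_1 .
\]
\end{itemize}

Expanding the square in $L$ and using \eqref{split}, we get
\[
L(\bm U+\bm W)-L(\bm U)\ge\sum_{j\notin S}\bigl(b-|\ip{\bm d_j}{\bm Y-\bm D\bm U}|\bigr)|W_j|.
\]
By Lemma~\ref{L}, the coefficient of each $|W_j|$ is positive at $\bm U=\bm Z$, and hence for all $\bm U\in V$ near $\bm Z$. For such $\bm U$,
\[
L(\bm U+\bm W)\ge L(\bm U)\ge L(\bm Z),
\]
with equality throughout only if $\bm W=\bm0$ and $\bm U=\bm Z$. So $\bm Z$ is a strict local minimizer of the convex function $L$ on $\mathbb R^M$, and therefore its unique global minimizer. This proves 1) and 2).

If b) is an equality, then $\rho=B$ and Lemma~\ref{L} gives 3). Finally, $Z_i=0$ implies $|\Gamma_i|=|h_i|\le B$, which is 4).
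\end{proof}

\begin{remark}
Condition c) served only to exclude minimizers outside $V$. Hence, under a) and b) alone, conclusions 2)--4) of Theorem~\ref{T} hold in every instance in which 1) holds.
\end{remark}

\subsection{Necessity of the weight condition}

\begin{proof}[Proof of Proposition~\ref{P}]
Let $\G_g$ be an inactive $\ell_2$ group of size $n$ with $\gamma_g<b\sqrt n$. Choose $c\in(0,1)$ such that $\varepsilon=(1-c)b$ exceeds $\gamma_g/\sqrt n$. For $0<\mu<1$, define in $\mathbb R^{M+1}$
\[
\bm d_j=\sqrt\mu\,\bm e_0+\sqrt{1-\mu}\,\bm e_j\quad(1\le j\le M),
\qquad \bm E=\varepsilon\sum_{j\in\G_g}\bm e_j .
\]
The atoms are independent unit vectors with pairwise inner products $\mu$. We have $\norm{\bm E}_L=\varepsilon$, so b) holds. Since $s\le M$, we can take $\mu$ so small that a) holds and
\[
\sqrt{1-\mu}\,\varepsilon-2\mu M\gmax>\gamma_g/\sqrt n .
\]

Suppose that a global minimizer $\bm Z$ lies in $V$. Lemma~\ref{L}, which does not use c), gives $\norm{\bm h}_\infty\le\rho\le2\gmax$. The group $\G_g$ is disjoint from $S$, so for $j\in\G_g$,
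\[
p_j=\sqrt{1-\mu}\,\varepsilon-\mu\sum_{i\in S}h_i>\gamma_g/\sqrt n .
\]
As $\bm Z$ vanishes on $\G_g$, the one-sided derivative of $L$ at $\bm Z$ along the indicator vector of $\G_g$ is $\gamma_g\sqrt n-\sum_{j\in\G_g}p_j<0$. This contradicts the minimality of $\bm Z$.
\end{proof}

\end{document}
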